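\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\Conf}{\operatorname{Conf}}
\newcommand{\kl}{\operatorname{kl}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The density threshold of mechanism selection\\ in a collapsed block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collapsed block model can account for unequal degrees inside a community by giving it a
degree-corrected type or by cutting it into homogeneous blocks. Papamichalis and Ruane proved that in
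a dense community the first description beats every cut into two homogeneous blocks. We determine how
far this guarantee extends when the number of blocks is free. The data are one degree-corrected
Poisson community of $n$ nodes and mean degree $1\le d=O(n)$, whose propensities have a continuous
positive density on a compact subinterval of $(0,\infty)$. The model is their typed evidence, with the
uniform degree prior and a Chinese restaurant process prior with no cap on the labels. We prove that
the posterior has a sharp threshold at $d=\kappa^\star n/\log n$. Above it, the posterior probability
of the intact degree-corrected community tends to one. Below it, down to mean degree one, that
probability is exponentially small in $n$. The constant $\kappa^\star$ has an explicit variational
formula built on Euler's product, and exceeds $66$ for propensities uniform on $[\frac12,\frac32]$.
The degree-histogram prior does not restore consistency when $d=o(n/\log^4n)$.
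\end{abstract}

\section{Introduction}

In a stochastic block model (Holland et al., 1983) the members of a community are interchangeable, so
they share one expected degree. A community whose members are not equally active can be brought into
the model in two ways. One gives each node a propensity of its own, which is degree correction (Karrer
and Newman, 2011). The other cuts the community into layers of similar degree and treats each layer as
a community. Two layers describe a continuous range of degrees badly, but many thin layers describe it
well, and a model that infers the number of communities has both descriptions at its disposal.

Papamichalis and Ruane (2026) leave the choice to the marginal likelihood, or evidence. In their typed
evidence each community is either homogeneous or degree-corrected. Their Theorem~4.9(b) shows that a
degree-corrected community of $n$ nodes, with mean degree $d$ proportional to $n$, beats all its cuts
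into two homogeneous blocks by order $n^2$ nats. We ask whether the conclusion survives when every
partition competes and when the network is sparser. For propensities with a continuous positive
density on a compact subinterval of $(0,\infty)$, it survives against every partition, and the mean
degree can then be lowered by a factor of order $\log n$ and no further. Below an explicit multiple of
$n/\log n$ the posterior rejects the intact community, although the model contains the mechanism that
generated it.

Earlier work does not decide the question. Yan et al.\ (2014) test for degree correction with the
number of blocks fixed. Peixoto (2017) compares corrected and uncorrected models on data with that
number inferred. Cai et al.\ (2021) prove that the posterior number of components of a misspecified
finite mixture diverges, and Ma et al.\ (2024) determine, up to constants, how many components
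approximate a normal mixture. A threshold needs the exact approximation loss, set against a prior
cost that in a network is quadratic in the number of components.

The proof reduces the network to its degrees. Given the degrees, the law of the network does not
depend on the propensities, and at densities near the threshold the sum over partitions becomes the
likelihood of a finite normal mixture for the square roots of the degrees. The best mixture with a
given number of atoms is locally a lattice. Its density is then a theta function, whose mean logarithm
is given by Jacobi's triple product.

There are four results, all in the setting of Section~\ref{sec:model}. First, Theorem~\ref{thm:main}
locates the threshold of the posterior. Second, Theorem~\ref{thm:fine} computes the posterior odds at
the scale $n/\log n$ and the number of communities into which the network breaks there. Third,
Proposition~\ref{prop:map} shows that the scale is the same for the maximum a posteriori (MAP)
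partition when the propensity law is far enough from exponential. Fourth, Proposition~\ref{prop:hist}
shows that the degree-histogram prior can gain at most a power of $\log n$. Table~\ref{tab:summary}
collects the statements about the posterior.

\begin{table}[ht]\centering\footnotesize
\caption{The posterior of the typed evidence on one degree-corrected community, with $d=O(n)$.}
\label{tab:summary}
\begin{tabular}{llll}\toprule
Mean degree & Degree prior & Outcome & Result\\\midrule
$d\ge(\kappa^\star+\varepsilon)n/\log n$ & uniform & intact with probability tending to one & Theorem~\ref{thm:main}(a)\\
$1\le d\le(\kappa^\star-\varepsilon)n/\log n$ & uniform & intact with probability at most $e^{-cn}$ & Theorem~\ref{thm:main}(b)\\
$d\sim\kappa n/\log n$, $0<\kappa<\kappa^\star$ & uniform & about $\tau(\kappa)\sqrt d$ large communities & Theorem~\ref{thm:fine}(c)\\
$1\le d=o(n/\log^4n)$ & histogram & intact with probability at most $e^{-c\sqrt{nd}}$ & Proposition~\ref{prop:hist}\\
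\bottomrule\end{tabular}
\end{table}

The results are asymptotic and concern a single community. We report no experiments. The appendix
holds the proofs.

\section{Related work}

Collapsed block models with an unknown number of communities appear in Kemp et al.\ (2006), McDaid et
al.\ (2013) and C\^ome and Latouche (2015), and Yan (2016) uses integrated likelihoods to choose between
corrected and uncorrected models. The configuration-model evidence and both degree priors below come
from Peixoto (2017). The per-community types come from Papamichalis and Ruane (2026), who also show
that the uniform prior on total degrees rewards a cut into two degree-corrected blocks. The cuts that
win here need only homogeneous blocks, and their number grows with $n$. Block approximations of
smooth network models are studied, for estimation error, by Olhede and Wolfe (2014).

Approximation of a mixture by matching moments is used by Ghosal and van der Vaart (2001), and in
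local form by Zhang (2009) and Ma et al.\ (2024). We use it for mean degrees well below the threshold.
The optimality of equal spacing is a classical theme in the theory of best quadrature formulae
(Zhensykbaev, 1981, and Babenko, 1987). Lemma~\ref{lem:lattice} is a result of that kind, and we claim
no novelty for it, although we prove the form we need. The removal of sets of partitions by summing
Hellinger affinities follows Walker (2004).

\section{Model}\label{sec:model}

\subsection{Notation}
The propensities $\theta_1,\dots,\theta_n$ are independent with law $F$. Throughout, $F$ is fixed, has
mean one, and has a density $f$ that is continuous and positive on its support
$[\theta_-,\theta_+]\subset(0,\infty)$. Given the propensities, the network $Y$ has independent counts
\[
y_{ij}\sim\Pois(\omega\theta_i\theta_j),\quad i<j,\qquad \omega=d/n,\qquad 1\le d=d_n=O(n).
\]
We put $y_{ji}=y_{ij}$ and $y_{ii}=0$. The degrees are $\mathbf k=(k_i)$ and the number of edges is $E$.
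A partition $z$ has communities of sizes $n_1,\dots,n_K$, and $z_1$ is the partition with one
community. Constants $c,C>0$ may depend on $F$, on the hyperparameters and on the bound on $\omega$.
With high probability means with probability tending to one.

\subsection{Block evidences and mechanism types}
A block is the set of dyads inside a community or between two communities. Under a Gamma$(a,b)$ prior
on its rate, a block of $N$ dyads has a total count $e$ with law
\[
\NB_N(e)=\frac{\Gamma(a+e)}{\Gamma(a)\,e!}\Big(\frac b{b+N}\Big)^a\Big(\frac N{b+N}\Big)^e .
\]
The homogeneous evidence places these edges independently and uniformly, so that
$p_{\ER}=\NB_N(e)\,e!\,N^{-e}/\prod y_{ij}!$. The degree-corrected evidence of the whole network is
\begin{equation}\label{eq:dc}
p_{\DC}(Y)=\NB_{\binom n2}(E)\,P(\mathbf k\mid E)\,\Conf(Y),\qquad
\Conf(Y)=\frac{2^EE!\,\prod_ik_i!}{(2E)!\,\prod_{i<j}y_{ij}!},
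\end{equation}
and that of a community is the same expression for the network it induces. Since $\Conf$ is the
configuration-model probability and loops are omitted, $p_{\DC}$ has total mass at most one. Except in
Proposition~\ref{prop:hist}, the degree prior is the uniform prior
$P(\mathbf k\mid E)=\binom{n+2E-1}{2E}^{-1}$. The typed evidence and the Chinese restaurant process
prior are
\[
p(Y\mid z)=\prod_r\frac{p_{\ER}(Y_{rr})+p_{\DC}(Y_{rr})}2\prod_{r<s}p_{\ER}(Y_{rs}),\qquad
p(z)=\frac{\alpha^K\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_r(n_r-1)! ,
\]
where $Y_{rs}$ is the restriction of $Y$ to a block. The hyperparameters $a,b,\alpha>0$ are fixed, and
the posterior $p(z\mid Y)\propto p(z)p(Y\mid z)$ ranges over all partitions.

\section{Theory}

We state the threshold first, then the estimate of the evidence from which it follows, and last the
results for the MAP partition and the histogram prior. Write $\kappa_n=d\log n/n$.

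\subsection{The threshold}
Let $g$ be the density of $2\sqrt\theta$, supported on an interval $U$ of length $W$. Let
$D=1+\int f\log f>0$, the Kullback--Leibler divergence of $F$ from the exponential law of mean one.
Define
\begin{equation}\label{eq:kappa}
\psi(\rho)=-\log\prod_{m\ge1}\big(1-e^{-4\pi^2m\rho^2}\big),\qquad
\kappa^\star=\sup_{\rho}\ \frac{4\,\big(D-\int_U\psi(\rho(u))\,g(u)\,du\big)}{\big(\int_U\rho(u)\,du\big)^2},
\end{equation}
with the supremum over integrable functions $\rho:U\to(0,\infty)$. The constant $\kappa^\star$ is
positive and finite and depends only on $F$.

\begin{theorem}[Threshold of mechanism selection]\label{thm:main}
In the setting of Section~\ref{sec:model}:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\liminf\kappa_n>\kappa^\star$, the posterior probability that the network is one community of
the degree-corrected type tends to one in probability.
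\item If $\limsup\kappa_n<\kappa^\star$, there is $c_0>0$ such that $p(z_1\mid Y)\le e^{-c_0n}$ with
high probability.
\end{enumerate}
\end{theorem}

The formula balances three costs. The uniform degree prior codes the propensities as if they were
exponential, and loses $D$ nats per node. On the scale $2\sqrt{k_i}$ the Poisson noise has unit
variance, and a cut with $\rho$ layers per unit length loses $\psi(\rho)$ nats per node. That cut has
$K=\sqrt d\int\rho$ communities, and each of its $K^2/2$ rates costs $\frac12\log n$ nats. The last cost
is of order $d\log n$, so it can offset the first only when $d$ reaches the order $n/\log n$.

The constant can be large. For $F$ uniform on $[\frac12,\frac32]$ we have $D=1$ and $W^2<1.072$, and the
constant profile with $4\pi^2\rho^2=\frac32$ has $\psi(\rho)<0.318$, which gives $\kappa^\star>66$. The
theorem makes no finite-sample claim, but its threshold for the rate per dyad,
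$\omega=\kappa^\star/\log n$, then exceeds one for all $n<10^{28}$.

\subsection{The evidence of the fine partitions}
For $\tau>0$ and $\kappa\ge0$ put
\[
\Psi(\tau)=\inf\Big\{\int_U\psi(\rho)\,g:\ \int_U\rho\le\tau\Big\},\qquad
R(\kappa)=\inf_{\tau>0}\Big\{\Psi(\tau)+\frac{\kappa\tau^2}4\Big\}.
\]
The $m$th term of $\psi$ has derivative a positive multiple of $-\rho/(e^{4\pi^2m\rho^2}-1)$, so $\psi$
is convex and decreases from $\infty$ to $0$. Hence $\Psi$ is convex and non-increasing, and Jensen's
inequality and the constant profile give $\psi(\tau\max g)\le\Psi(\tau)\le\psi(\tau/W)$. It follows
that $R$ is concave, continuous and strictly increasing from $R(0)=0$ to $R(\infty)=\infty$. For
$0<\kappa<\infty$ the infimum is attained at a unique $\tau(\kappa)$, and $R(\kappa^\star)=D$.

Call a partition \emph{fine} if no community has more than $n^{3/4}$ nodes, and let $\cF$ be the set of
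fine partitions. Call a community \emph{large} if it has at least $\sqrt n/\log n$ nodes.

\begin{theorem}[Fine partitions]\label{thm:fine}
In the setting of Section~\ref{sec:model}, let $d\ge n/\log^3n$ and $\kappa_n\to\kappa\in[0,\infty]$.
The following limits hold in probability.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $p(z_1\mid Y)+p(\cF\mid Y)\to1$.
\item $n^{-1}\log\{p(\cF\mid Y)/p(z_1\mid Y)\}\to D-R(\kappa)$.
\item Let $0<\kappa<\kappa^\star$ and $\varepsilon>0$. The posterior probability tends to one that the
number of large communities is within $\varepsilon\sqrt d$ of $\tau(\kappa)\sqrt d$ and that they hold
at least $(1-\varepsilon)n$ nodes.
\end{enumerate}
\end{theorem}

The transition is therefore abrupt. As $\kappa$ falls through $\kappa^\star$ the posterior moves from one
community to order $\sqrt{n/\log n}$ of them. Cuts into any fixed number $K\ge2$ of communities are
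negligible on both sides, which is why a comparison with two blocks cannot reveal the threshold.

\subsection{The MAP partition and the histogram prior}
In the regime of Theorem~\ref{thm:main}(a) the MAP partition is $z_1$ with high probability. On the
other side a single cut can suffice.

\begin{proposition}[A single cut]\label{prop:map}
In the setting of Section~\ref{sec:model}, suppose that $d/\log n\to\infty$ and
\[
\limsup\kappa_n<\frac{48}{W^2}\Big(D-\frac12\log\frac{\pi e}6\Big).
\]
Then there is $c_0>0$ such that, with high probability, some partition $z$ into intervals of degrees has
$p(z\mid Y)\ge e^{c_0n}p(z_1\mid Y)$.
\end{proposition}

The term $\frac12\log(\pi e/6)\approx0.176$ is the loss of a uniform quantiser (Gish and Pierce, 1968).
For $F$ uniform on $[\frac12,\frac32]$ the right side exceeds $36$.

The loss $D$ belongs to the uniform prior, and one might hope to remove the failure by learning the
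degree law. The histogram prior of Peixoto (2017) is
$P(\mathbf k\mid E)=\prod_m\eta_m!/(n!\,q(2E,n))$, where $\eta_m$ counts the nodes of degree $m$ and
$q(2E,n)$ counts the partitions of the integer $2E$ into at most $n$ parts.

\begin{proposition}[The histogram prior]\label{prop:hist}
In the setting of Section~\ref{sec:model}, give the degree-corrected type the histogram prior.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $d=o(n/\log^4n)$, then $p(z_1\mid Y)\le e^{-c\sqrt{nd}}$ with high probability.
\item If $\liminf\kappa_n>0$, then $p(\cF\mid Y)\to0$ in probability.
\end{enumerate}
\end{proposition}

The reason for (i) is that this prior spends order $\sqrt{nd}$ nats to learn the degree law, while
homogeneous layers learn it for $O(d\log^2n+\log^3n)$.

\section{Discussion}

For the communities studied here, the dense regime of Papamichalis and Ruane (2026) is within a
logarithmic factor of the whole range in which their typed evidence, with no cap on the labels, is
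consistent. Outside that range, a posterior that divides a heterogeneous community is not by itself a
sign of structure beyond the degrees.

Four limitations remain. First, the propensity law has a density and compact support, so discrete and
heavy-tailed laws are not covered. Second, the cuts use a growing number of labels, and a sampler with
a fixed cap targets a different posterior. Third, the constant is sharp only for the posterior under
the uniform prior. For the MAP partition and the histogram prior we have only the stated bounds.
Fourth, we make no claim about the global instances of Papamichalis and Ruane (2026), including the one
that uses the empirical degree law as its prior.

\section*{References}
{\small\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Angenent, S. (1988). The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.} 390.
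\item Babenko, V. F. (1987). Approximations, widths and optimal quadrature formulae for classes of periodic functions with rearrangement invariant sets of derivatives. \emph{Analysis Math.} 13.
\item Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{ICML}. arXiv:2007.04470.
\item C\^ome, E. and Latouche, P. (2015). Model selection and clustering in stochastic block models based on the exact integrated complete data likelihood. \emph{Statistical Modelling} 15.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20.
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29.
\item Gish, H. and Pierce, J. N. (1968). Asymptotically efficient quantizing. \emph{IEEE Trans. Inform. Theory} 14.
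\item Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.
\item Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83, 016107.
\item Kemp, C., Tenenbaum, J. B., Griffiths, T. L., Yamada, T. and Ueda, N. (2006). Learning systems of concepts with an infinite relational model. \emph{AAAI}.
\item Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
\item McDaid, A. F., Murphy, T. B., Friel, N. and Hurley, N. J. (2013). Improved Bayesian inference for the stochastic block model with application to large networks. \emph{Comput. Statist. Data Anal.} 60.
\item Olhede, S. C. and Wolfe, P. J. (2014). Network histograms and universality of blockmodel approximation. \emph{PNAS} 111.
\item Papamichalis, M. and Ruane, R. (2026). Evidence thresholds of collapsed structured block models. arXiv:2601.02828.
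\item Peixoto, T. P. (2017). Nonparametric Bayesian inference of the microcanonical stochastic block model. \emph{Phys. Rev. E} 95, 012317.
\item P\'olya, G. (1933). Qualitatives \"uber W\"armeausgleich. \emph{Z. Angew. Math. Mech.} 13.
\item Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32.
\item Yan, X. (2016). Bayesian model selection of stochastic block models. arXiv:1605.07057.
\item Yan, X., Shalizi, C., Jensen, J. E., Krzakala, F., Moore, C., Zdeborov\'a, L., Zhang, P. and Zhu, Y. (2014). Model selection for degree-corrected block models. \emph{J. Stat. Mech.}, P05007.
\item Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} 19.
\item Zhensykbaev, A. A. (1981). Monosplines of minimal norm and the best quadrature formulae. \emph{Russian Math. Surveys} 36.
\end{list}}

\appendix
\numberwithin{equation}{section}
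\section{Supporting lemmas and proofs}

For a set $\mathcal Z$ of partitions define its score
\[
\sigma(\mathcal Z)=\frac1n\log\frac{\sum_{z\in\mathcal Z}p(z)\,p(Y\mid z)}{d^{-n}\Conf(Y)} .
\]
Differences of scores are log posterior odds per node. Put $X=\sqrt d$, $x_i=2\sqrt{k_i}$,
$\Theta_A=\sum_{i\in A}\theta_i$, $\Theta=\Theta_{[n]}$ and $\chi=\E_F[\theta\log\theta]>0$. Write
$\varphi$ for the standard normal density and $\kl(u\|\mu)=u\log(u/\mu)-u+\mu$. When $f$ and $g$ are
evaluated outside their supports, they are extended continuously by constants. Since
$g(2\sqrt\theta)=f(\theta)\sqrt\theta$ on the support,
\begin{equation}\label{eq:entropy}
\int_Ug\log g=D-1+\tfrac12\E_F\log\theta .
\end{equation}
Stirling's formula gives
\begin{equation}\label{eq:crp}
\log p(z)=\sum_rn_r\log(n_r/n)+O(K\log n).
\end{equation}
For $\omega'>0$ and $t\in(0,\infty)^n$ with sum $T$, expanding both sides shows that
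\begin{equation}\label{eq:factor}
\prod_{i<j}\Pois(y_{ij};\omega't_it_j)
=e^{\omega'\sum_it_i^2/2}\,\Pois(E;\omega'T^2/2)\,\Mult(\mathbf k;t/T)\,\Conf(Y),
\end{equation}
where $\Mult$ is the multinomial law with $2E$ trials. In particular the law $P_\theta$ of $Y$ given
$\theta$ satisfies
\begin{equation}\label{eq:true}
P_\theta(Y)\le e^{Cd}\,P^\circ_\theta(\mathbf k)\,\Conf(Y)
\end{equation}
for a probability law $P^\circ_\theta$ on degree sequences.

\subsection{Typical networks}

\begin{lemma}[Regularity]\label{lem:good}
If $d/\log n\to\infty$, then with high probability, for deterministic $o(1)$ terms:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item Every interval $J$ contains at most $(1+o(1))nF(J)+n^{1/4}$ propensities.
\item All $y_{ij}\le\log n$. Uniformly in $i$, $k_i=(1+o(1))d\theta_i$ and
$\sum_jy_{ij}\log\theta_j=(\chi+o(1))d\theta_i$.
\end{enumerate}
If $d\ge n/\log^3n$, then for fixed $C_1,h>0$ also:
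\begin{enumerate}[label=(G\arabic*),leftmargin=*,start=3]
\item $\sum_{i\in A}\big(\sum_{j\in A}y_{ij}-\omega\theta_i\Theta_A\big)^2\le C|A|^2\log^2n$ for every
$A\subset[n]$.
\item Uniformly over partitions with $K\le C_1\sqrt{n\log n}$, the block counts $e_{rs}$ and their means
$m_{rs}$ given $\theta$ satisfy $\sum_{r<s}(\sqrt{e_{rs}}-\sqrt{m_{rs}})^2=O(n\log n)$.
\item Every cell $[mh,(m+1)h)$, $m\in\mathbb Z$, contains at most $(1+o(1))(nh/X)\,g(mh/X)$ of the
$x_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (G1), apply Chernoff's bound to $\lceil n^{4/5}\rceil$ intervals of equal $F$-mass. Property (G1)
implies that the empirical law of the propensities converges weakly to $F$. Then (G2) follows from
Poisson tail bounds and Bernstein's inequality.

For (G3), let $v$ be a unit vector on $A$. Given $\theta$, the sum of
$(v_i+v_j)(y_{ij}-\omega\theta_i\theta_j)$ over pairs in $A$ has variance at most $C|A|$ and coefficients
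at most $2$ in absolute value. By Bernstein's inequality it exceeds $C'|A|\log n$ with probability at
most $n^{-3|A|}$ if $C'$ is large. Take a union over $A$ and over a $\frac12$-net of at most $5^{|A|}$
vectors. The omitted terms $\omega\theta_i^2$ are bounded.

For (G4), a Poisson count $N$ with mean $m$ has $P(|\sqrt N-\sqrt m|\ge t)\le2\exp(-t^2)$, so
$\E\exp\{(\sqrt N-\sqrt m)^2/2\}\le3$. Apply Markov's inequality to the product over the
$O(n\log n)$ blocks, and take a union over at most $n^n$ partitions.

For (G5), it suffices by (G2) to consider degrees $k$ with $k/d$ within $o(1)$ of the support of $F$.
Given $\theta$, $k_i$ is Poisson with mean $\mu_i=\omega\theta_i(\Theta-\theta_i)$, and the map
$t\mapsto\omega t(\Theta-t)$ has derivative $(1+o(1))d$. The function $\mu\mapsto\Pois(k;\mu)$ is
unimodal, has integral one and maximum $O(d^{-1/2})$, and is below $n^{-2}$ outside $k\pm o(d)$.
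Applying (G1) to its superlevel sets and integrating over the level gives
\[
\sum_i\Pois(k;\mu_i)\le(1+o(1))\frac ndf(k/d)+Cn^{1/4}d^{-1/2}+\frac1n=(1+o(1))\frac ndf(k/d).
\]
A cell corresponds to $(1+o(1))h\sqrt k$ degrees, so the conditional mean of its count $N$ obeys the
stated bound, which is at least of order $\sqrt n$. The inequality of Finner (1992) states that
$\E\prod_iZ_i\le\prod_i(\E Z_i^2)^{1/2}$ for non-negative functions $Z_i$ of independent variables, each
of which enters at most two of the functions. Given $\theta$ it yields
$\E e^{tN}\le\exp\{\frac12(e^{2t}-1)\E N\}$. Take $t=n^{-1/8}$ and a union over the cells.
\end{proof}

Under (G1) and (G2), Stirling's formula gives, as in Theorem~4.9(a) of Papamichalis and Ruane (2026),
\begin{equation}\label{eq:type}
\log\frac{p_{\DC}(Y)}{p_{\ER}(Y)}=\sum_ik_i\log\frac{nk_i}{2E}+O(n\log n)=(\chi+o(1))\,nd .
\end{equation}
The logarithms of $p(z_1)$ and $\NB_{\binom n2}(E)$ are $O(\log n)$, and
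$\log\binom{n+2E-1}{2E}=n\log d+n+o(n)$. Hence
\begin{equation}\label{eq:one}
\sigma(z_1)=-1+o(1).
\end{equation}

\subsection{Two lemmas on normal mixtures}

Let $\vartheta_\rho(x)=\rho^{-1}\sum_{j\in\mathbb Z}\varphi(x-j/\rho)$. With $q=e^{-2\pi^2\rho^2}$,
Poisson summation and the triple product give
\[
\vartheta_\rho(x)=\prod_{m\ge1}(1-q^{2m})\,\big|1+q^{2m-1}e^{2\pi i\rho x}\big|^2 .
\]
The logarithm of each squared modulus has mean zero over a period, so
\begin{equation}\label{eq:theta}
\rho\int_0^{1/\rho}\log\vartheta_\rho(x)\,dx=-\psi(\rho).
\end{equation}

We use Sturm's theorem for the heat equation on a circle (P\'olya, 1933, and Angenent, 1988). Say that
a periodic signed measure $\mu$ has at most $2m$ sign changes if the circle can be cut into $2m$ arcs,
possibly single points, on which $\mu$ is alternately non-negative and non-positive. If such a $\mu$ is
not zero, then $\varphi*\mu$ has at most $2m$ zeros per period, counted with multiplicity.
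Multiplicities count because a zero of order $j$ separates into $j$ sign changes when the variance is
slightly lowered.

\begin{lemma}[Equal spacing]\label{lem:lattice}
Let $\Phi$ be continuous and concave on $[0,\infty)$. Let $G$ be a non-negative $L$-periodic measure
that in each period has mass $mL$ and is supported on at most $K$ points. Then
$\int_0^L\Phi(\varphi*G)\le\int_0^L\Phi(m\vartheta_{K/L})$.
\end{lemma}
\begin{proof}
We may assume that $m>0$, that $K\ge2$ and, by approximation, that $\Phi$ is smooth with $\Phi''<0$. By
compactness there is a maximiser $G$. Convolution with $\varphi$ is injective on periodic measures, so
$p=\varphi*G$ is not constant. Varying the weights and positions of the atoms shows that, for some
constant $\lambda$, the function $u=\varphi*(\Phi'(p)-\lambda)$ satisfies $u=u'=0$ at every atom.

If $G$ had fewer than $K$ atoms, moving a little mass to a new point would show that $u\le0$
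everywhere. By concavity $G$ would then be a maximiser among all periodic measures of the same mass.
This contradicts the strict Jensen inequality $\int_0^L\Phi(p)<L\Phi(m)$. So there are exactly $K$
atoms $\xi_1<\dots<\xi_K$.

For every level $p_0$ the measure $G-p_0\,dx$ has at most $2K$ sign changes. The same is therefore true
of $p-p_0$, and hence of $\Phi'(p)-\lambda$. Thus $u$ has at most $2K$ zeros with multiplicity. These
are the double zeros at the atoms, and elsewhere $u$ has one strict sign.

Let $t$ be the smallest gap between consecutive atoms on the circle, and let a subscript denote
translation, $u_s=u(\cdot-s)$. For $0<s<t$ the function $u-u_s$ alternates strictly in sign at
$\xi_1<\xi_1+s<\xi_2<\dots<\xi_K+s$, so it has at least $2K$ zeros per period. Suppose that $G\ne G_t$.
Then $p\ne p_t$ and $u\ne u_t$. These functions are entire, so letting $s\uparrow t$ in Hurwitz's theorem
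shows that $u-u_t$ has at least $2K$ real zeros per period with multiplicity.

On the other hand $G$ and $G_t$ share an atom. Their difference has at most $2K-1$ atoms, and so at most
$2K-2$ sign changes. The same bound passes to $p-p_t$, to $\Phi'(p)-\Phi'(p_t)$ and to the zeros of
$u-u_t$, a contradiction. Hence $G=G_t$, and all gaps and all weights are equal.
\end{proof}

Put $\varphi_\varepsilon(x)=(2\pi)^{-1/2}e^{-(1-\varepsilon)x^2/2}$.

\begin{lemma}[Likelihood of a finite mixture]\label{lem:mix}
Let $d\ge n/\log^3n$ and $\delta>0$. There is $\varepsilon\in(0,\frac12)$ such that, with high
probability, for every $j$ and every probability measure $G$ on $\mathbb R$ that gives mass at least
$1-\varepsilon$ to at most $j$ points,
\[
\frac1n\sum_i\log\Big\{X\Big(\varphi_\varepsilon*G(x_i)+\frac1n\Big)\Big\}
\le\int_Ug\log g-\Psi(j/X+\delta)+\delta .
\]
\end{lemma}
\begin{proof}
Fix a positive rational $\delta_1\le\delta/W$, and choose $M$ with $\vartheta_\rho\ge1/M$ for all
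$\rho\ge\delta_1$. Let $\ell$ equal $\log$ on $[1/M,\infty)$ and its tangent at $1/M$ on $[0,1/M]$. This
function is concave, increasing, $M$-Lipschitz and at least $\log$. Let $G_1$ be the restriction of $G$
to the $j$ points, and put $g_X=g(\cdot/X)$ and $w=X(\varphi*G_1)/g_X$. All errors below are uniform in
$j$ and $G$.

\emph{Step 1: removing the perturbations.} By (G5) with cells of length one,
\[
\frac Xn\sum_i|\phi(x_i-t)|\le C\sum_{m\in\mathbb Z}\sup_{[m,m+1]}|\phi|
\]
for every function $\phi$ and every $t$. Apply this to $\varphi_\varepsilon-\varphi$, integrated
against $G$, and to $\varphi$, integrated against $G-G_1$. Since
$n^{-1}\sum_i\log g_X(x_i)\to\int_Ug\log g$, the left side of the lemma is at most
\[
\int_Ug\log g+\frac1n\sum_i\ell(w(x_i))+CM\varepsilon+o(1).
\]

\emph{Step 2: passing to an integral.} Cut the line into windows of a fixed length $L$ such that
$\delta_1L$ is an integer. By (G2) there is an interval $V$, a union of windows of total length
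$XW+o(X)$, that contains $XU$ and every occupied cell of length $h$. Then $X^{-1}\int_Vg_X\to1$. Apply
(G5) to the function $\ell(w)-\ell(0)$, which lies between $0$ and $Mw$. The oscillations of
$\varphi*G_1$ over the cells sum to at most $\int|\varphi'|\le1$, and $g_X$ is constant on each cell and
each window up to a factor $1+o(1)$. Therefore
\[
\frac1n\sum_i\ell(w(x_i))\le\frac1X\int_Vg_X\,\ell(w)+CMh+o(1).
\]

\emph{Step 3: periodising the windows.} For a window $B$ let $G_B$ be the $L$-periodic extension of the
restriction of $G_1$ to $B$. The sum $\sum_B\int_B|\varphi*G_1-\varphi*G_B|$ is at most twice the mass
that a standard normal step carries out of its window. Averaged over the offset of the windows this
bound is at most $2/L$, and we choose an offset for which it is at most $2/L$. Let $g_B$ be the value of
$g_X$ at the midpoint of $B$, and let $w_B=X(\varphi*G_B)/g_B$. Then
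\[
\frac1X\int_Vg_X\,\ell(w)\le\sum_{B\subset V}\frac{g_B}X\int_B\ell(w_B)+\frac{CM}L+o(1).
\]
Let $B$ contain $j_B$ atoms of $G_1$, and put $\rho_B=j_B/L+\delta_1$ and $m_B=XG_1(B)/(Lg_B)$. Use
Lemma~\ref{lem:lattice} with $K=\rho_BL$, then the tangent bound
$\ell(m\vartheta)\le\log\vartheta+m-1$ for $\vartheta\ge1/M$, and then \eqref{eq:theta}. This gives
\[
\frac1L\int_B\ell(w_B)\le-\psi(\rho_B)+m_B-1 .
\]
Multiply by $Lg_B/X$ and sum over $B\subset V$. The terms $m_B-1$ contribute at most $o(1)$. The step
function equal to $\rho_B$ on $B/X$ has integral at most $j/X+\delta$ over $U$, so the remaining terms
contribute at most $-\Psi(j/X+\delta)+o(1)$. Finally take $\varepsilon$, $h$ and $1/L$ small enough that
the three fixed errors sum to less than $\delta$.
\end{proof}

\subsection{Lower bounds on the evidence}

\begin{lemma}[Cost of $K$ communities]\label{lem:cost}
Let $K\le n$, let $z\in[K]^n$ be a labelling, identified with its partition, and let $w$ be a
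probability vector on $[K]$. Let $\Lambda$ be a symmetric matrix with all $\Lambda_{rs}/\omega$ in a fixed
compact subset of $(0,\infty)$. Then for every $Y$,
\[
p(z)p(Y\mid z)\ge K!\,e^{-\mathcal C(K)}\prod_iw_{z_i}\prod_{i<j}\Pois(y_{ij};\Lambda_{z_iz_j}),
\]
where $\mathcal C(K)=\frac14K^2\log n+C\{K^2(1+|\log\omega|)+K\log n+d\}$.
\end{lemma}
\begin{proof}
Keep only the homogeneous type, at the cost of a factor $2^{-K}$. In a block of $N$ dyads write the rate
as $\Lambda_{rs}e^\xi$, and restrict the integral to $|\xi|\le n^{-1/2}$. There the prior density of $\xi$
is at least $c\,\omega^a$. For $\xi$ uniform on this interval, the mean change of the log-likelihood from
$\xi=0$ is $-N\Lambda_{rs}(\E e^\xi-1)\ge-N\Lambda_{rs}/n$. By Jensen's inequality the block evidence is at
least $c\,\omega^an^{-1/2}e^{-N\Lambda_{rs}/n}$ times the likelihood at $\Lambda_{rs}$. Multiply over the
at most $K(K+1)/2$ blocks, noting that $\sum N\Lambda_{rs}/n\le Cd$. By \eqref{eq:crp},
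$p(z)\ge e^{-CK\log n}\prod_iw_{z_i}$, and $\log K!\le K\log n$.
\end{proof}

A partition arises from at most $K!$ labellings, so the factor $K!$ lets us sum the bound over
labellings. The bound is deterministic, so $w$ and $\Lambda$ may depend on $Y$.

\begin{lemma}[Layers]\label{lem:lower}
Let $d/\log n\to\infty$ and $\kappa_n\to\kappa<\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $d\ge n/\log^3n$, then $\sigma(\cF)\ge D-1-R(\kappa)-o_p(1)$.
\item Some partition $z$ into intervals of degrees has
$\sigma(z)\ge D-1-\frac12\log\frac{\pi e}6-\frac{\kappa W^2}{48}-o_p(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho$ be a positive step function on $U$, with value $\rho_l$ on the interval $U_l$, and let
$\tau=\int_U\rho$. Lengthen the end intervals by $o(1)$ so that the intervals $XU_l$ cover all the $x_i$.
On $XU_l$ place atoms $\xi_r$ at the points of $s_l+\rho_l^{-1}\mathbb Z$, with offsets $s_l$ to be chosen.
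Give them weights $w_r$ proportional to $g(\xi_r/X)/(\rho_lX)$. The normalising constant tends to one.
There are $K=(\tau+o(1))X$ atoms, so $\mathcal C(K)=n\kappa\tau^2/4+o(n)$.

For a labelling $z$ put $t_r=\xi_r^2/4$, $T=\sum_it_{z_i}$ and $\Lambda_{rs}=2Et_rt_s/T^2$. A multinomial
probability is a conditioned product of Poisson probabilities, and so is at least that product. Also
$\Pois(E;E)\ge c/n$. Hence Lemma~\ref{lem:cost} and \eqref{eq:factor} give
\begin{equation}\label{eq:layer}
p(z)p(Y\mid z)\ge K!\,e^{-n\kappa\tau^2/4-o(n)}\Conf(Y)\prod_iw_{z_i}\Pois(k_i;t_{z_i}).
\end{equation}
For $\xi_r\in XU_l$ and bounded $x_i-\xi_r$, Stirling's formula gives
\begin{equation}\label{eq:local}
d\,w_r\Pois(k_i;t_r)=(1+o(1))\,f(k_i/d)\,\rho_l^{-1}\varphi(x_i-\xi_r).
\end{equation}

\emph{(i)} Sum \eqref{eq:layer} over the labellings with $|x_i-\xi_{z_i}|\le\log n$ for all $i$. By (G5)
their communities have at most $Cn\log n/X$ nodes, so they are fine. The sum factorises over the nodes.
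By \eqref{eq:local}, $d$ times the factor of node $i$ is bounded below by a positive constant, and for all
but $o(n)$ nodes it is at least $(1-o(1))f(k_i/d)\vartheta_{\rho_l}(x_i-s_l)$, where $x_i\in XU_l$. For a
uniform offset, $\log\vartheta_{\rho_l}(x_i-s_l)$ has mean $-\psi(\rho_l)$ by \eqref{eq:theta}. Some choice
of offsets therefore gives
\[
\sigma(\cF)\ge D-1-\int_U\psi(\rho)\,g-\kappa\tau^2/4-o(1).
\]
Step functions suffice in the infimum that defines $R(\kappa)$. Indeed, we may add a small constant to
any profile and then approximate it in $L^1$, since $\psi$ is Lipschitz away from zero.

\emph{(ii)} Take $\rho\equiv12^{-1/2}$, so that $\tau^2=W^2/12$, and assign each node to its nearest atom.
For a uniform offset and all but $o(n)$ nodes, $x_i-\xi_{z_i}$ is uniform on $[-\sqrt3,\sqrt3]$. Then
$\log\{\rho^{-1}\varphi(x_i-\xi_{z_i})\}$ has mean $-\frac12\log(\pi e/6)$. Conclude by \eqref{eq:layer}
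and \eqref{eq:local}.
\end{proof}

\subsection{Upper bounds on the evidence}

In this subsection $d\ge n/\log^3n$. The \emph{outer degree} $u_i$ of a node is the number of its edges
that leave its community. Under $p(\cdot\mid z)$, given the between-community counts, the ends of these
edges are independent and uniform in their communities. The outer degrees of the communities are then
independent multinomial vectors with equal cell probabilities.

\begin{lemma}[Negligible partitions]\label{lem:coarse}
There is $C_1$ such that the following hold with high probability.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\mathcal B$ be the set of partitions with $K>C_1\sqrt{n\log n}$ or with a community of size in
$[n^{3/4},n-n^{1/4}]$. Then $\sigma(\mathcal B)\le-\log n$.
\item The partitions other than $z_1$ that have a community of more than $n-n^{1/4}$ nodes have total
posterior probability $o(p(z_1\mid Y))$.
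\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)} Fix $\theta$ satisfying (G1), and let $H(z)=\sum_Y\{p(Y\mid z)P_\theta(Y)\}^{1/2}$. This
affinity factorises over blocks into factors at most one, and it does not decrease when $Y$ is replaced
by a statistic. The affinity between $\NB_N$ and $\Pois(m)$ is at most $1-c$ uniformly in $N\ge1$ and
$0\le m\le CN$. For bounded $N$ this follows by compactness, since $\NB_N$ is not Poisson. As
$N\to\infty$ the affinity tends to zero, because after division by $N$ the first law tends to a Gamma law
and the second concentrates. Hence $H(z)\le(1-c)^{K(K-1)/2}$.

Next let $z$ have a community $A$ of size $\beta n\ge n^{3/4}$. By (G1), an interval of length $c\beta$
holds at most half of its propensities. The affinity $1-\gamma$ between the uniform law on $A$ and the law
$(\theta_i/\Theta_A)_{i\in A}$ therefore satisfies
\[
\gamma=\frac1{2\Theta_A}\sum_{i\in A}\Big(\sqrt{\theta_i}-\sqrt{\Theta_A/|A|}\Big)^2\ge c\beta^2 .
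\]
Given their total $N$, the outer degrees of $A$ are multinomial with the first of these laws under the
model and with the second under $P_\theta$. Under $P_\theta$ the total is Poisson with mean at least
$c\,nd\,\beta(1-\beta)$. By the Cauchy--Schwarz inequality,
\[
H(z)\le\{\E_\theta(1-\gamma)^{2N}\}^{1/2}\le\exp\{-c\,nd\,\beta^3(1-\beta)\}.
\]
For $C_1$ large the two bounds give $H(z)\le n^{-3n}$ on $\mathcal B$. The square root of
$\sum_{z\in\mathcal B}p(z)p(Y\mid z)/P_\theta(Y)$ then has mean at most $n^{-2n}$, so this sum is at most
$n^{-3n}$ with high probability. Now use \eqref{eq:true}.

\emph{(ii)} Let $A$ be the largest community and $S$ its complement, of size $1\le s<n^{1/4}$. By (G2)
the degrees $k_j'$ inside $A$ are $(1+o(1))d\theta_j$. So \eqref{eq:type} applies to the induced network
$Y_A$, and its typed evidence is at most $p_{\DC}(Y_A)$. For $i\in S$ let
$v_i=\sum_{j\in A}y_{ij}=k_i-O(s\log n)$, and let $v=\sum_{i\in S}v_i=O(sd)$. By \eqref{eq:dc},
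\[
p_{\DC}(Y)\prod_{i<j}y_{ij}!=\NB_{\binom n2}(E)\cdot2^EE!\cdot\prod_ik_i!\cdot\frac{(n-1)!}{(n+2E-1)!}.
\]
On passing from $Y_A$ to $Y$, the logarithms of the four factors change, up to $o(sd)$, by
\[
0,\qquad v\log(nd),\qquad
\sum_{i\in S}v_i\log v_i-v+\sum_{i\in S,\,j\in A}y_{ij}\log(d\theta_j),\qquad-2v\log(nd).
\]
The dyads inside $S$, with their factorials, account for $O(s^2\log^2n)=o(sd)$.

Under $z$ the blocks inside $S$ have evidence at most one. The blocks between $S$ and $A$ give each
$i\in S$ one rate towards all of $A$. Without factorials, their log evidence is therefore at most
$\sum_{i\in S}v_i\log(v_i/(n-s))-v$. Subtracting and using (G2),
\[
\log\frac{p(Y\mid z)}{p_{\DC}(Y)}\le-\sum_{i\in S,\,j\in A}y_{ij}\log\theta_j+o(sd)\le-csd .
\]
There are at most $n^{2s}$ such partitions, and $p(z_1)\ge n^{-C}$. Summing over $s$ proves (ii).
\end{proof}

Let $\cF_j$ be the set of partitions in $\cF\setminus\mathcal B$ with exactly $j$ large communities. Their
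other communities hold at most $C_1n/\sqrt{\log n}=o(n)$ nodes.

\begin{lemma}[Score of the fine partitions]\label{lem:upper}
Let $0<\delta<1$. With high probability, for all $j$ and with $\tau=j/X$,
\[
\sigma(\cF_j)\le D-1-\Psi(\tau+\delta)-(1-\delta)\kappa_n\tau^2/4+2\delta+C\omega .
\]
The constant $C$ does not depend on $\delta$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to the degrees.} Fix $\theta$ satisfying (G1). Let $\mathcal G(\mathbf k)$ be the
set of networks with degrees $\mathbf k$ that satisfy (G2)--(G4), and put
\[
B_j(\mathbf k)=\sum_{z\in\cF_j}p(z)\sum_{Y'\in\mathcal G(\mathbf k)}p(Y'\mid z).
\]
By \eqref{eq:true}, the ratio $\sum_{z\in\cF_j}p(z)p(Y\mid z)/\{\Conf(Y)B_j(\mathbf k)\}$, restricted to
$Y\in\mathcal G(\mathbf k)$, has mean at most $e^{Cd}$. By Markov's inequality and a union over $j$, with
high probability
\begin{equation}\label{eq:markov}
\sigma(\cF_j)\le n^{-1}\log\{d^nB_j(\mathbf k)\}+C\omega+o(1)\quad\text{for all }j.
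\end{equation}
The within-community evidences have total mass at most one. Given the within-community networks and
$\mathbf k$, the outer degrees are determined. So the inner sum in $B_j$ is at most $\Pi(z)M(z)$, where
$\Pi(z)$ is the prior probability that the between-community counts satisfy (G4), and $M(z)$ is the
largest multinomial probability of the outer degrees of a network in $\mathcal G(\mathbf k)$.

\emph{Step 2: the block counts.} Between two large communities $m_{rs}\ge cn/\log^5n$. Since
$\NB_N(e)\le Ce^{a-1}N^{-a}\le C/e$ for counts $1\le e=O(N)$, the event
$|\sqrt{e_{rs}}-\sqrt{m_{rs}}|\le\log^2n$ has prior probability at most
$Cm_{rs}^{-1/2}\log^2n\le n^{-1/2+o(1)}$. Under (G4) it fails for $O(n/\log^3n)$ blocks at most. The
counts are independent under the prior, and there are at most $2^{j^2}$ choices of the failing blocks.
Hence
\[
\log\Pi(z)\le-(1-o(1))\tfrac14j^2\log n+o(n).
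\]

\emph{Step 3: the outer degrees.} Fix a network in $\mathcal G(\mathbf k)$. For the $r$th community $A_r$
let $\beta_r=\Theta_{A_r}/\Theta=O(n^{-1/4})$, and let $\bar u_r$ be its mean outer degree. For
$i\in A_r$ write $u_i=(1-\beta_r)k_i-\Delta_i$, so that
\[
\Delta_i=\Big(\sum_{l\in A_r}y_{il}-\omega\theta_i\Theta_{A_r}\Big)-\beta_r(k_i-\omega\theta_i\Theta).
\]
By (G3), $\sum_i\Delta_i^2\le Cn^{7/4}\log^2n=o(nd)$, and by (G2), $u_i=(1+o(1))k_i$. Let $\xi_r$ be
$2\sqrt{\bar u_r/(1-\beta_r)}$ rounded to a multiple of $1/n$. Then
\[
2\sqrt{u_i}-2\sqrt{\bar u_r}=\sqrt{1-\beta_r}\,(x_i-\xi_r)+b_i,\qquad\sum_ib_i^2=o(n).
\]
By Stirling's formula, the multinomial probability of the outer degrees of $A_r$ is at most
$Cn\prod_{i\in A_r}(2\pi u_i)^{-1/2}\exp\{-\kl(u_i\|\bar u_r)\}$. For $u$ and $\mu$ of order $d$, Taylor's
formula and monotonicity on each side of $\mu$ give
\[
\kl(u\|\mu)\ge(\tfrac12-o(1))\min\{(2\sqrt u-2\sqrt\mu)^2,\log^2n\}.
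\]
Take $\varepsilon$ from Lemma~\ref{lem:mix}, and remove the $b_i$ with the inequality
$(s-t)_+^2\ge(1-\frac\varepsilon2)s^2-\frac2\varepsilon t^2$ for $s,t\ge0$. This gives
\[
M(z)\le e^{o(n)}\max_\xi\prod_ik_i^{-1/2}\Big(\varphi_\varepsilon(x_i-\xi_{z_i})+\frac1n\Big),
\]
where each $\xi_r$ ranges over the multiples of $1/n$ in $[0,n]$.

\emph{Step 4: the sum over partitions.} There are $e^{o(n)}$ choices of $K\le C_1\sqrt{n\log n}$, of the
sizes $n_r$ and of the points $\xi_r$. For each choice use \eqref{eq:crp}, and enlarge the sum over $z$ to
all labellings in $[K]^n$. The sum factorises, and
\[
d^nB_j(\mathbf k)\le e^{o(n)}\max_{z\in\cF_j}\Pi(z)\ \prod_i(k_i/d)^{-1/2}\
\max_G\prod_iX\Big(\varphi_\varepsilon*G(x_i)+\frac1n\Big).
\]
Here $G$ puts mass $n_r/n$ at $\xi_r$, so it has mass $1-o(1)$ on at most $j$ points. Combine
Lemma~\ref{lem:mix}, \eqref{eq:entropy}, Step~2 and \eqref{eq:markov}.
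\end{proof}

\subsection{Proof of Theorem~\ref{thm:fine}}
Part (a) follows from Lemma~\ref{lem:coarse} and \eqref{eq:one}. For (b) and (c) we may discard
$\mathcal B$, whose score tends to $-\infty$, and there are at most $n+1$ sets $\cF_j$.

Let $\kappa<\infty$, so that $\omega\to0$. With $\tau'=\tau+\delta$ we have
$\tau^2\ge(1-\delta)\tau'^2-\delta$. Since $\Psi\ge0$, Lemma~\ref{lem:upper} and \eqref{eq:one} give, for
large $n$,
\[
\sigma(\cF_j)-\sigma(z_1)\le D-(1-\delta)^3\big\{\Psi(\tau')+\kappa\tau'^2/4\big\}+(3+\kappa)\delta .
\]
The braces are at least $R(\kappa)$. Letting $\delta\to0$ gives the upper bound in (b), and
Lemma~\ref{lem:lower}(i) gives the lower bound.

Let $\kappa=\infty$. The bound of Lemma~\ref{lem:upper} tends to $-\infty$ uniformly over $\tau>\delta$,
and is at most $C-\Psi(2\delta)$ for $\tau\le\delta$. Since $\Psi(0+)=\infty$, part (b) follows in this case
too.

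Finally let $0<\kappa<\kappa^\star$. By (a) and (b), $p(\cF\mid Y)\to1$. If
$|\tau-\tau(\kappa)|>\varepsilon$ and $\delta<\varepsilon/2$, strict convexity makes the braces exceed
$R(\kappa)$ by a positive amount that does not depend on $\delta$. For small $\delta$ these sets $\cF_j$
have an exponentially small share of $p(\cF\mid Y)$, which proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Pass to subsequences along which $\kappa_n$ converges in $[0,\infty]$. Part (a) follows from
Theorem~\ref{thm:fine}(a) and (b) and from \eqref{eq:type}. When $d\ge n/\log^3n$, part (b) follows from
Theorem~\ref{thm:fine}(b) with any $c_0<D-R(\limsup\kappa_n)$. It remains to treat
$1\le d\le n/\log^3n$. Write $P_G$ for the law of the network when the propensities are drawn from $G$.

\emph{Step 1: a block model close to the truth.} Cut the support of $F$ into
$\lceil\sqrt{d/\log n}\rceil$ equal intervals, and let $J=\lceil C_2\log n\rceil$. By Carath\'eodory's
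theorem, on each interval $F$ can be replaced by a measure on at most $J+1$ points with the same moments of
orders $0$ to $J$. The resulting law $G$ has $K\le C(\sqrt{d\log n}+\log n)$ atoms.

Let $0<d'\le\theta_+d$, and let $\lambda_0$ be $d'$ times the left end of one interval. On that interval
$(d'\theta-\lambda_0)^2/\lambda_0\le C\log n$, with $C$ independent of $C_2$. Expand the right side of
\[
\sum_k\frac{\Pois(k;\lambda)\Pois(k;\lambda')}{\Pois(k;\lambda_0)}
=\exp\frac{(\lambda-\lambda_0)(\lambda'-\lambda_0)}{\lambda_0}
\]
in its power series. By the Cauchy--Schwarz inequality, the two mixtures of $\Pois(d'\theta)$ conditioned
on the interval are at squared $\ell^1$ distance at most $\sum_{m>J}(C\log n)^m/m!$. This is at most
$n^{-4}$ for $C_2$ large.

Given the other propensities, $k_i$ is sufficient for $\theta_i$ and has law $\Pois(d'\theta_i)$ with
$d'=\omega\sum_{j\ne i}\theta_j\le\theta_+d$. Replacing $F$ by $G$ one node at a time therefore gives
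$\|P_F-P_G\|_1\le1/n$. Summing Lemma~\ref{lem:cost} over labellings, with the weights of $G$ and the rates
given by its atoms, yields
\[
\sum_zp(z)p(Y\mid z)\ge e^{-\mathcal C(K)}P_G(Y),\qquad\mathcal C(K)=O(d\log^2n+\log^3n).
\]
Suppose that a set $\mathcal A$ of networks has $P_F(\mathcal A)\to1$ and
$p(\mathcal A\mid z_1)\le e^{-r}$, with $r\to\infty$. The networks in $\mathcal A$ with
$p(Y\mid z_1)>e^{-r/2}P_G(Y)$ have $P_G$-probability at most $e^{-r/2}$, and hence $P_F$-probability
$o(1)$. So with high probability
\begin{equation}\label{eq:test}
p(z_1\mid Y)\le\exp\{-r/2+C(d\log^2n+\log^3n)\}.
\end{equation}

\emph{Step 2: the set $\mathcal A$.} Since $F$ is not exponential, there is $u\in(0,1)$ for which
$m_F=\E_Fe^{-u\theta}$ differs from $1/(1+u)$. By Jensen's inequality it also differs from $e^{-u}$. Let
$T=n^{-1}\sum_i(1-u/d)^{k_i}$, and for a small fixed $\varepsilon$ let
\[
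\mathcal A=\{|2E/(nd)-1|\le\varepsilon,\ |T-m_F|\le\varepsilon\}.
\]
Adding or moving an edge changes $T$ by at most $2/(nd)$. Under $P_F$ the mean of $T$ given $\theta$ tends
to $m_F$, and its variance given $\theta$ is $O(1/(nd))$ by the Poincar\'e inequality for Poisson
variables. Hence $P_F(\mathcal A)\to1$.

Now fix a value of $E$ allowed by $\mathcal A$. Under the homogeneous type, $T$ has mean
$(1-2u/(nd))^E=e^{-u}+O(\varepsilon)+o(1)$, so $\mathcal A$ has probability at most $e^{-cn}$ by the
bounded-differences inequality. The uniform degree prior is the law of $n$ independent geometric
variables of mean $2E/n$, conditioned to sum to $2E$. The conditioning event has probability
$n/(n+2E)$ times that of the mode of a binomial law with $n+2E$ trials, which is at least $n^{-C}$. Before
conditioning, $T$ has mean $1/(1+u)+O(\varepsilon)$, so Hoeffding's inequality again gives $e^{-cn}$.
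Thus \eqref{eq:test} holds with $r=cn$, which proves (b). \qed

\subsection{Proofs of Propositions~\ref{prop:map} and~\ref{prop:hist}}
\emph{Proposition~\ref{prop:map}.} Along a subsequence with $\kappa_n\to\kappa$, subtract \eqref{eq:one}
from the bound of Lemma~\ref{lem:lower}(ii).

\emph{Proposition~\ref{prop:hist}(i).} Step~1 of Section~\ref{app:main} used only homogeneous blocks, so
\eqref{eq:test} still holds. Add to $\mathcal A$ the condition $\max_ik_i\le\Delta=C(d+\log n)$, which
holds with high probability for $C$ large. Given $E$, the histogram prior is uniform on $q(2E,n)$
histograms, and at most $(n+1)^{\Delta+1}$ of them meet this condition. Every subset of
$\{1,\dots,\lfloor\sqrt{2E}/2\rfloor\}$ is completed by one larger part to a different partition of $2E$
into at most $n$ parts, so $\log q(2E,n)\ge c\sqrt{nd}$. The homogeneous type gives $\mathcal A$ mass at
most $e^{-cn}$ as before. Since $d\log^2n+\log^3n=o(\sqrt{nd})$, we may take $r=c\sqrt{nd}$ in
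\eqref{eq:test}, and (i) follows.

\emph{Proposition~\ref{prop:hist}(ii).} Lemmas~\ref{lem:coarse}(i) and~\ref{lem:upper} use only that the
within-community evidences have total mass at most one. So along a subsequence with
$\kappa_n\to\kappa>0$ we still have $\sigma(\cF)\le D-1-R(\kappa)+o_p(1)$ if $\kappa<\infty$, and
$\sigma(\cF)\to-\infty$ if $\kappa=\infty$.

For every law $Q$ on the integers, $\prod_m\eta_m!/n!\ge\prod_iQ(k_i)$, because a multinomial probability
is at most one. Take $Q(k)$ proportional to $f(k/d)$ on the range of degrees allowed by (G2), and use the
classical bound $\log q(2E,n)\le C\sqrt E$ on the number of integer partitions. This gives
$\sigma(z_1)\ge D-1-C\sqrt\omega-o(1)$. If $\kappa<\infty$ then $\omega\to0$ and $R(\kappa)>0$, and if
$\kappa=\infty$ then $\sigma(z_1)$ is bounded below. In both cases $p(\cF\mid Y)/p(z_1\mid Y)\to0$ in
probability. \qed

\end{document}
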